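\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[margin=1.1in]{geometry}

\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\mlw}{\mathsf{MLW}}
\newcommand{\vx}{\mathbf{x}}

\begin{document}
\title{Simpler Truthful Mechanisms for Exchange Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the exchange market of Zheng, Cheng, Xu and Deng, agents with private linear valuations and public budgets and endowments trade one divisible resource. A manager sets prices and trading limits, but cannot force a trade. Zheng et al.\ give two truthful mechanisms for market liquid welfare. One uses random sampling, needs no subsidy, and has a ratio tending to $1/2$ in large markets. The other has ratio $1/2$ in all markets, with a subsidy of at most the agents' total utility.

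We give short proofs of both theorems from one quantity: the highest price at which the agents who bid at least that price can buy out everyone else. Posting this price and excluding the bidders who could push it up gives a deterministic, truthful, budget-balanced mechanism. Its ratio is $1/2-\theta$ when no agent contributes more than a $\theta$ fraction of the greedy optimum. Sharing the supply in proportion to budgets, with a rebate to buyers, gives the second theorem. There, as in the original proof, truthfulness assumes that the other agents trade according to their reports. We show that no deterministic mechanism with the same guarantees can drop this assumption.
\end{abstract}

\section{Introduction}

In many markets the same participant may buy or sell, depending on the price, and her purchases are limited by the money she has. The operator of such a market is weaker than an auctioneer. It can quote prices and cap positions, while the participants decide for themselves whether to trade.

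Zheng, Cheng, Xu and Deng~\cite{ZCXD} model this as a game with a reporting stage and a trading stage. Their two main theorems say that about half of the optimal \emph{market liquid welfare} can be obtained truthfully: without subsidy in large markets, and with a bounded subsidy in general. The two proofs are largely separate. The first estimates the optimum from a random sample. It uses three Chernoff bounds and a rescaling argument that compares the optima of the submarkets with that of the whole market. The second clears the market by giving a residual quantity to one marginal agent. This agent leads to case distinctions for monotonicity, for budget feasibility and for the approximation ratio. This paper shows that both the sample and the residual quantity can be avoided.

\subsection{Our Contributions}

We work with the \emph{buyout price} $q$, the highest price at which the agents bidding at least $q$ can pay for all the resource of those bidding less. Two short lemmas describe it. As a function of one agent's report, $q$ is that report clamped to an interval (Lemma~\ref{lem:clamp}). Moreover, a buyout yields half of the optimum however the buyers divide it, as long as each can pay for her share at price $q$ (Lemma~\ref{lem:welfare}). Both theorems follow.

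\begin{itemize}
\item For large markets, we post $q$ and exclude the bidders at $q$ who could raise it. This proves Theorem~1 of~\cite{ZCXD} with no probability (Theorem~\ref{thm:large}). The result is also stronger: the ratio $1/2-\theta$ holds with certainty, the mechanism does not need to know $\theta$, and only the first of the three large market conditions is used.
\vspace{0.5em}
\item For general markets, all agents bidding at least $q$ share the supply in proportion to their budgets. A higher bid can only enlarge the supply and remove rivals, so monotonicity is immediate. This proves Theorem~2 of~\cite{ZCXD} with no marginal agent and no tie-breaking (Theorem~\ref{thm:general}).
\end{itemize}

The two proofs in~\cite{ZCXD} address slightly different forms of truthfulness. We separate them in Definition~\ref{def:truthful} and prove each theorem in the corresponding form. Budgets and endowments are public, as in both theorems. We do not treat the extension to private budgets and endowments in the appendix of~\cite{ZCXD}.

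\subsection{Related Work}

\subsubsection*{Auctions with Budgets.}
Dobzinski and Paes Leme~\cite{DP} proposed liquid welfare as an efficiency measure. They obtained half of its optimum by allocating at a market clearing price and charging Myerson's payments~\cite{Myerson}, and the second mechanism of~\cite{ZCXD} adapts their auction to exchange markets. These are the closest proofs to ours. The buyout price is a form of their clearing price, and our upper bound on the optimum follows theirs. They too allocate in proportion to budgets when the price falls between two bids; our change is to do so always. Lu and Xiao~\cite{LX} improved the ratio for auctions. Like them, we bound payments by noting that an agent's quantity is constant once her bid passes the price.

\subsubsection*{Double Auctions and Asset Markets.}
Giving up marginal trade to obtain truthfulness without a deficit is McAfee's idea~\cite{McAfee}. Segal-Halevi, Hassidim and Aumann~\cite{SHA} use a single price and exclude the trader who sets it. Loertscher and Marx~\cite{LM} sacrifice marginal trades in a market where, as here, the reports decide who buys and who sells. Their agents have fixed maximum demands in place of budgets. Our first mechanism carries this idea over to the model of~\cite{ZCXD}. The clamping in Lemma~\ref{lem:clamp} is the familiar behavior of Moulin's generalized median rules~\cite{Moulin}. These works supply ideas only; every fact we use is proved below.

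\subsection{Paper Organization}
Section~\ref{sec:model} recalls the model and Section~\ref{sec:price} proves the two lemmas on the buyout price. Sections~\ref{sec:large} and~\ref{sec:general} treat large and general markets, and can be read independently. Section~\ref{sec:con} concludes. Appendix~\ref{sec:app}, which the main proofs do not use, explains why two forms of truthfulness are needed.

\section{Model}\label{sec:model}

Agent $i\in[n]$ has a public endowment $\Gamma_i\ge0$, a public budget $B_i\ge0$, and a private valuation $v_i\ge0$ per unit. For $T\subseteq[n]$ we write $B(T)=\sum_{i\in T}B_i$, and similarly for other vectors. We assume $\Gamma([n])>0$, since otherwise there is nothing to trade.

\subsubsection*{Exchange Constraints.}
A \emph{mechanism} maps reports $b_1,\dots,b_n\ge0$ to an interval $I_i=[-l_i,r_i]\ni0$ and a price $\lambda_i\ge0$ for each agent. A net purchase $x_i\in I_i$ costs $p_i=\lambda_ix_i$ and gives utility $u_i=(v_i-\lambda_i)x_i$. It must satisfy $p_i\le B_i$ and $x_i\ge-\Gamma_i$. Agent $i$ is a \emph{buyer} if $v_i\ge\lambda_i$ and a \emph{seller} otherwise, and her desired trade is
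\[
d_i=\begin{cases}\min\{r_i,\,B_i/\lambda_i\}&\text{for a buyer (with $B_i/0=\infty$),}\\ -\min\{l_i,\,\Gamma_i\}&\text{for a seller.}\end{cases}
\]
The \emph{demand} and the \emph{supply} are the sums of $|d_i|$ over buyers and over sellers, respectively.

\begin{definition}[Reachability]
A state $\vx$ is \emph{reachable} if $\sum_ix_i=0$, each $x_i$ lies between $0$ and $d_i$, and $x_i=d_i$ holds for all buyers or for all sellers.\footnote{Definition~1 of~\cite{ZCXD} words the stopping condition through budgets and endowments only. We have made the intervals and the voluntary nature of trade explicit, which is how that definition is used in Lemma~2 and in the analysis of both mechanisms there.} The \emph{market utility} of an agent is her least utility over the reachable states.
\end{definition}

Thus the volume traded is the smaller of demand and supply. If these are equal, the only reachable state is $(d_1,\dots,d_n)$.

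\begin{definition}[Truthfulness]\label{def:truthful}
A mechanism is \emph{truthful} if $b_i=v_i$ maximizes the market utility of agent $i$ for all reports of the others, where the others trade according to those reports (that is, $v_j=b_j$ for $j\ne i$). It is \emph{strongly truthful} if this holds even when the others' valuations differ from their reports.
\end{definition}

The sampling mechanism of~\cite{ZCXD} is strongly truthful for each sample. The proof for general markets~\cite[Section~5.2]{ZCXD} addresses the first notion, and Appendix~\ref{sec:app} shows that the theorem would be false with the second.

\begin{definition}[Welfare and Subsidy]
The \emph{market liquid welfare} of $\vx$ is the sum of the agents' \emph{contributions},
\[
\mlw(\vx)=\sum_{i\in[n]}\bigl(v_i\Gamma_i+\min\{v_ix_i,B_i\}\bigr),
\]
and $\opt$ is its maximum subject to $\sum_ix_i=0$ and $x_i\ge-\Gamma_i$ for all $i$. A mechanism has \emph{ratio} $c$ if, under truthful reports, every reachable state has $\mlw(\vx)\ge c\cdot\opt$. The \emph{subsidy} in a state is $-\sum_ip_i$. A mechanism is \emph{profitable} if the subsidy is never positive.
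\end{definition}

\section{Market Buyout Price}\label{sec:price}

Say that a set $T$ of agents \emph{affords} the price $t\ge0$ if it can buy out all other agents at that price:
\[
t\cdot\Gamma([n]\setminus T)\le B(T).
\]
This remains true when $T$ grows or $t$ falls. Given the reports, let $H(t)=\{j\mid b_j\ge t\}$ and define
\begin{align*}
q&=\max\{t\mid H(t)\text{ affords }t\},\\
\alpha_i&=\max\{t\mid H(t)\setminus\{i\}\text{ affords }t\},\\
\beta_i&=\max\{t\mid H(t)\cup\{i\}\text{ affords }t\}.
\end{align*}
Each of these sets of prices is an interval starting at $0$. It is closed because $H(s)=H(t)$ for $s$ slightly below $t$. We allow $\beta_i=\infty$, but $q$ is finite because the empty set affords no positive price. Clearly $\alpha_i\le q\le\beta_i$, and neither $\alpha_i$ nor $\beta_i$ depends on $b_i$.

We call $q$ the \emph{buyout price}, and split the agents into $H=H(q)$ and $S=[n]\setminus H$. By definition,
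\begin{equation}\label{eq:afford}
q\,\Gamma(S)\le B(H).
\end{equation}

\begin{lemma}[Clamping]\label{lem:clamp}
For every agent $i$,
\[
q=\begin{cases}\alpha_i&\text{if }b_i<\alpha_i,\\ b_i&\text{if }\alpha_i\le b_i<\beta_i,\\ \beta_i&\text{if }\beta_i\le b_i.\end{cases}
\]
In particular, $i\in S$ if and only if $b_i<\alpha_i$.
\end{lemma}

\begin{proof}
For $t\le b_i$ the set $H(t)$ contains $i$, so it affords $t$ exactly when $t\le\beta_i$. For $t>b_i$ it omits $i$, so it affords $t$ exactly when $t\le\alpha_i$. Now take the largest such $t$.\qed
\end{proof}

\begin{lemma}[Welfare of a Buyout]\label{lem:welfare}
Let the reports be truthful. Suppose that $x_i\ge-\Gamma_i$ for $i\in S$, and that $x_i\ge0$ and $qx_i\le B_i$ for $i\in H$. Then
\[
\mlw(\vx)\ge\frac{\opt}{2}-q\bigl(\Gamma(S)-x(H)\bigr).
\]
\end{lemma}

\begin{proof}
Let $M=\sum_i\max\{v_i,q\}\,\Gamma_i$. An agent in $H$ contributes at least $v_i\Gamma_i+qx_i$, and an agent in $S$ at least $0$. Hence $\mlw(\vx)\ge M-q(\Gamma(S)-x(H))$, and it suffices to show $\opt\le2M$.

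Let $G=\{i\mid v_i>q\}$. For $t$ slightly above $q$, the set $H(t)=G$ does not afford $t$. Letting $t\downarrow q$ gives $B(G)\le q\,\Gamma([n]\setminus G)$. In any distribution of the resource, an agent in $G$ contributes at most $v_i\Gamma_i+B_i$, and every other agent contributes at most $q$ per unit she holds. Therefore
\[
\opt\le\Bigl(\sum_{i\in G}v_i\Gamma_i+B(G)\Bigr)+q\,\Gamma([n])\le M+M,
\]
as required.\qed
\end{proof}

\section{A Deterministic Uniform Price for Large Markets}\label{sec:large}

The large market assumption of~\cite{ZCXD} refers to the following \emph{greedy distribution} $\vx^*$. Order the agents by non-increasing valuation, with ties in any order, and pool all the resource. Each agent in turn takes $\Gamma_i+B_i/v_i$ units, or what is left if that is less. Then $x_i^*$ is the amount she takes minus $\Gamma_i$. This distribution is optimal, but we do not need that fact.

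\begin{definition}[Large Market]\label{def:large}
A market is \emph{$\theta$-large} if $v_i\Gamma_i+\min\{v_ix_i^*,B_i\}\le\theta\cdot\opt$ for all $i$.
\end{definition}

This is condition~(1) of~\cite[Definition~6]{ZCXD}. We drop the other two conditions, which limit each agent's share of the trading volume.

\begin{theorem}\label{thm:large}
There is a deterministic uniform price mechanism that is strongly truthful and profitable in every market, and has ratio $1/2-\theta$ in every $\theta$-large market.
\end{theorem}

Viewed as a randomized mechanism, it is universally truthful and meets its guarantee with probability one. So Theorem~\ref{thm:large} implies Theorem~1 of~\cite{ZCXD}.

\subsection{Mechanism Design}

Call an agent $i\in H$ \emph{pivotal} if $\beta_i>q$, that is, if a higher report of hers would raise the price.

\begin{algorithm}[H]
\caption{Buyout without Pivotal Agents}\label{alg:large}
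\begin{algorithmic}[1]
\Require Reports $b_i$, budgets $B_i$ and endowments $\Gamma_i$.
\Ensure Exchange constraints.
\State Compute $q$, $H$ and $S$. Let $P$ be the set of pivotal agents, and let $A=H\setminus P$.
\State Set $I_i\gets[-\infty,0]$ for $i\in S$, $I_i\gets[0,0]$ for $i\in P$, and $I_i\gets[0,\infty]$ for $i\in A$.
\State \Return $\{(I_i,q)\}_{i\in[n]}$
\end{algorithmic}
\end{algorithm}

The sets $S$, $P$ and $A$ correspond to the three cases of Lemma~\ref{lem:clamp}. In particular, every pivotal agent reports exactly $q$. Through her report, agent $i$ chooses between the right to sell at $\alpha_i$, no trade, and the right to buy at $\beta_i$.

\begin{lemma}[Truthfulness]\label{lem:large-truth}
Algorithm~\ref{alg:large} is strongly truthful and profitable.
\end{lemma}

\begin{proof}
The payments sum to $q\sum_ix_i=0$. Now fix all valuations and all reports except that of agent $i$. Her utility is never negative, so we need only consider a report $b_i$ with positive market utility. Then either (a) $i\in S$ and $v_i<q=\alpha_i$, or (b) $i\in A$ and $v_i>q=\beta_i$. In both cases, replacing $b_i$ by $v_i$ leaves $q$, $S$ and $I_i$ unchanged, by Lemma~\ref{lem:clamp}.

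Another agent $j\in H$ is pivotal exactly when $H(t)\cup\{j\}$ affords $t$ for $t$ slightly above $q$. In case~(a) the replacement does not alter these sets, so all constraints stay the same. In case~(b) it can only add $i$ to them, so nobody leaves $P$. Hence the supply $\sigma$ is unchanged, and the demand $D$ of the other agents does not grow. The least amount that $i$ buys in a reachable state is $\min\{d_i,\max\{\sigma-D,0\}\}$, and this does not fall.\qed
\end{proof}

\subsection{Approximation Ratio}

Many agents may be pivotal, but the loss from excluding them all can be charged to just one of them.

\begin{lemma}\label{lem:large-ratio}
Algorithm~\ref{alg:large} has ratio $1/2-\theta$ in every $\theta$-large market.
\end{lemma}

\begin{proof}
Under truthful reports, every reachable state has $q\,x(H)=\min\{q\,\Gamma(S),B(A)\}$. By Lemma~\ref{lem:welfare}, it suffices to show that
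\[
\ell:=q\,\Gamma(S)-B(A)\le\theta\cdot\opt.
\]
If $P$ is empty, then $\ell\le0$ by~\eqref{eq:afford}. So assume that $P\ne\emptyset$ and $\ell>0$, whence $q>0$. Let $k$ be the first pivotal agent in the greedy order, and recall that $v_k=q$.

First, $\ell\le B_k$. Indeed, for $t$ slightly above $q$, the set $H(t)\cup\{k\}$ affords $t$ and lies in $A\cup\{k\}$. So $A\cup\{k\}$ affords $q$, which gives $q\,\Gamma(S)\le B(A)+B_k$.

Second, $\ell\le qx_k^*$. If $x_k^*=B_k/q$, this is the bound just proved. Otherwise the pool runs out at $k$, and every later agent has $x_i^*=-\Gamma_i$. The later agents include all of $S$. Every earlier agent lies in $A$ and has $x_i^*\le B_i/v_i\le B_i/q$. Since $\sum_ix_i^*=0$, we get $x_k^*\ge\Gamma(S)-B(A)/q=\ell/q$.

Together, $\ell\le\min\{v_kx_k^*,B_k\}\le\theta\cdot\opt$.\qed
\end{proof}

Theorem~\ref{thm:large} follows from Lemmas~\ref{lem:large-truth} and~\ref{lem:large-ratio}.

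\section{Differential Pricing with Bounded Subsidy}\label{sec:general}

In a general market a pivotal agent may account for almost all of the optimum. We therefore let everyone trade, and use rebates to remove the gain from lowering the price. This gives Theorem~2 of~\cite{ZCXD}.

\begin{theorem}\label{thm:general}
There is a deterministic mechanism that is truthful in the sense of Definition~\ref{def:truthful} and has ratio $1/2$ in every market. Under truthful reports, its subsidy is at most the total utility of the agents.
\end{theorem}

\subsection{Mechanism Design}

Give each agent the \emph{quota}
\begin{equation}\label{eq:quota}
y_i=\begin{cases}-\Gamma_i&\text{if }i\in S,\\[2pt] B_i\cdot\Gamma(S)/B(H)&\text{if }i\in H,\end{cases}
\end{equation}
where the second line means $0$ if $B_i=0$. By~\eqref{eq:afford} we have $qy_i\le B_i$. Also $\sum_iy_i=0$. This includes the case $B(H)=0$, where~\eqref{eq:afford} forces $\Gamma(S)=0$ because $S$ is empty when $q=0$. Write $y_i(t)$ for the quota of $i$ when she reports $t$ and the other reports are fixed, so that $y_i=y_i(b_i)$.

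\begin{lemma}[Monotonicity]\label{lem:mono}
The function $y_i(t)$ equals $-\Gamma_i$ for $t<\alpha_i$, and is nonnegative and non-decreasing for $t\ge\alpha_i$. It equals $y_i$ for all $t$ strictly between $b_i$ and $q$.
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:clamp}. Agent $i$ is in $S$ exactly when $t<\alpha_i$. As $t$ rises from $\alpha_i$, the price does not fall, so other agents can only move from $H$ to $S$. In~\eqref{eq:quota} the numerator can then only grow and the denominator only shrink. Finally, a report strictly between $b_i$ and $q$ gives the same price and the same set $S$ as $b_i$.\qed
\end{proof}

Each agent trades at price $q$, less a rebate that is spread over her quota.

\begin{algorithm}[H]
\caption{Proportional Buyout with Rebates}\label{alg:general}
\begin{algorithmic}[1]
\Require Reports $b_i$, budgets $B_i$ and endowments $\Gamma_i$.
\Ensure Exchange constraints.
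\State For each $i$, compute the quota $y_i$ and the rebate $\rho_i=\int_{\alpha_i}^{q}y_i(t)\,dt$.
\State Let $I_i$ be the closed interval between $0$ and $y_i$.
\State Set $\lambda_i\gets q-\rho_i/y_i$ if $y_i>0$, and $\lambda_i\gets q$ otherwise.
\State \Return $\{(I_i,\lambda_i)\}_{i\in[n]}$
\end{algorithmic}
\end{algorithm}

For $i\in S$ we have $q=\alpha_i$, so $\rho_i=0$. For $i\in H$ we have $\alpha_i\le q\le b_i$, so $0\le\rho_i\le qy_i$ by Lemma~\ref{lem:mono}. Hence every agent satisfies
\begin{equation}\label{eq:price}
0\le\lambda_i\le q\qquad\text{and}\qquad\lambda_iy_i=qy_i-\rho_i\le B_i.
\end{equation}

\subsection{Market Outcomes}

\begin{lemma}[Welfare and Subsidy]\label{lem:outcome}
Under truthful reports, $\mathbf y=(y_1,\dots,y_n)$ is the only reachable state. It satisfies $\mlw(\mathbf y)\ge\opt/2$ and $-\sum_ip_i\le\sum_iu_i$.
\end{lemma}

\begin{proof}
An agent in $S$ has $v_i<q=\lambda_i$, so she is a seller with $d_i=y_i$. An agent in $H$ has $v_i\ge q\ge\lambda_i$, so she is a buyer, and $d_i=y_i$ by~\eqref{eq:price}. Demand equals supply, so $\mathbf y$ is the only reachable state. As $y(H)=\Gamma(S)$, Lemma~\ref{lem:welfare} gives the welfare bound. By~\eqref{eq:price}, the subsidy is $\sum_i\rho_i$, while $u_i=(v_i-q)y_i+\rho_i\ge\rho_i$.\qed
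\end{proof}

The last step is Myerson's calculation~\cite{Myerson}, allowing for an agent who uses only part of her quota.

\begin{lemma}[Truthfulness]\label{lem:general-truth}
Algorithm~\ref{alg:general} is truthful.
\end{lemma}

\begin{proof}
Fix $i$ and let $b_j=v_j$ for $j\ne i$. The number $U=\int_{\alpha_i}^{v_i}y_i(t)\,dt$ does not depend on $b_i$. It is nonnegative, since $y_i(t)\le0$ below $\alpha_i$ and $y_i(t)\ge0$ above. For any report $b_i$, \eqref{eq:price} and Lemma~\ref{lem:mono} give
\[
(v_i-\lambda_i)y_i=(v_i-b_i)y_i+\int_{\alpha_i}^{b_i}y_i(t)\,dt
=U-\int_{b_i}^{v_i}\bigl(y_i(t)-y_i(b_i)\bigr)\,dt\le U.
\]
Her trade lies between $0$ and $y_i$, so her utility in any reachable state is at most $\max\{0,U\}=U$. If $b_i=v_i$, she trades exactly $y_i$ by Lemma~\ref{lem:outcome}, and her utility equals $U$.\qed
\end{proof}

Theorem~\ref{thm:general} follows from Lemmas~\ref{lem:outcome} and~\ref{lem:general-truth}.

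\section{Conclusion}\label{sec:con}

The factor $1/2$ does not depend on how the buyers divide a buyout within their budgets. This freedom lets us exclude pivotal agents in large markets and share proportionally in general ones. Our price relies on public budgets and endowments. We leave open whether a deterministic, truthful and profitable mechanism can approach the ratio $1/2$ in large markets when these are private too.

\appendix

\section{Strong Truthfulness in General Markets}\label{sec:app}

The wording of~\cite[Definition~3]{ZCXD} could also be read as strong truthfulness. We show that the theorem for general markets cannot hold under that reading.

\begin{proposition}
No deterministic, strongly truthful mechanism has ratio $1/2$ in every market and, under truthful reports, a subsidy of at most the total utility.
\end{proposition}

\begin{proof}
Suppose there is one. Let agent~1 have $(B_1,\Gamma_1)=(1,0)$ and valuation $a\le1$, and let agent~2 have $(B_2,\Gamma_2)=(0,1)$ and valuation $w$. Under truthful reports, agent~1 buys a uniquely determined amount $z\in[0,1]$. The subsidy bound reads $(a-w)z\ge0$, and the ratio gives $w(1-z)+az\ge a/2$. Hence
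\[
z=0\quad\text{if }a<w,\qquad\qquad z\ge1/3\quad\text{if }a\ge4w>0.
\]
With the reports fixed at $(a,w)$ and $z>0$, the same amount is traded under any valuations that make agent~1 a buyer and agent~2 a seller, and nothing is traded otherwise. Put $s=1/100$, and let $g(a)$ be the price offered to agent~2 at reports $(a,s)$.

\emph{Step 1: $g(1)\ge0.08$.} At valuations $(1,s)$, agent~2 could report $1/4$ and sell at least $1/3$ at a price above $1/4$. So her truthful utility is at least $(1/4-s)/3=0.08$, and it is at most $g(1)$.

\emph{Step 2: $g(5s)\le5s=0.05$.} Otherwise take $a=5s<w<g(5s)$. Agent~2 gets utility $0$ by reporting $w$, and positive utility by reporting $s$.

\emph{Step 3: $g(a')\ge g(a)$ whenever $5s\le a\le1$ and $a'=a-s/4$.} At valuations $(a,s)$, agent~1 could report $4s$ and buy at least $1/3$ at a price of at most $4s$. So her truthful utility is at least $s/3$, and her price at reports $(a,s)$ is at most $a-s/3<a'$. Suppose $g(a')<g(a)$. Let agent~2 have valuation $g(a')$ but report $s$, and let agent~1 have valuation $a'$. If agent~1 reports $a'$, then agent~2 does not sell. If she reports $a$, then agent~2 sells and agent~1 has positive utility. This contradicts strong truthfulness.

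Applying Step~3 a total of $380$ times from $a=1$ gives $g(5s)\ge g(1)$, which contradicts Steps~1 and~2.\qed
\end{proof}

\end{document}
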